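# A Square-Root Law for the Rank of Two-layer ReLU Networks Trained by Gradient Descent on Orthogonal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is widely thought to favor weight matrices of low rank. For two-layer ReLU classifiers on orthogonal data with a frozen output layer, the limiting weights of each class are known to have stable rank close to $2$. Their actual rank, however, is as large as possible. In this paper we determine the rank when the output layer is trained as well. For every constant step size, we show that gradient descent converges in direction to a solution of an explicit convex program built from the initial activation pattern. We then count the neurons that this random program keeps. With $n$ samples and $m$ neurons per class, and $\sqrt n\ll m\le e^{o(n)}$, both the rank and the number of surviving neurons equal $(2+o(1))\sqrt{n\log(m^2/n)}$, while the stable rank still tends to $2$. The rank is not monotone in the width: it is of order $n$ at exponential widths with base below $2$, and it equals $1$ once $m\gg2^n$. The square-root law also holds on an open set of nearly-orthogonal data.

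## 1 Introduction

An over-parameterized network can fit its training set in many ways, and the training algorithm decides which one is found. A recurring description of this implicit bias is that the learned weights have low rank. For two-layer leaky ReLU networks on nearly-orthogonal data the description is accurate, since the neurons of each class collapse onto one direction (Frei et al., 2023; Kou et al., 2023).

ReLU networks behave differently. Kou et al. (2023) trained the first layer on orthogonal data and identified the limit as a rescaled copy of the random $0/1$ matrix of initial activations. This matrix has stable rank close to $2$, because its mean dominates its spectrum. It also has full rank, so no neuron is removed. In that model all output weights are held equal, which prevents one neuron from growing at the expense of another. This leads to the following question:

*When the output layer is also trained, how many ReLU neurons survive, and what is the rank of the limit?*

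We answer this question for $n$ orthonormal samples and $m$ neurons in each class. Our contributions are as follows.

- For any constant step size, gradient descent on both layers converges in direction. The limiting squared norms of the neurons minimize $\sum_i1/(A\alpha)_i$ over the simplex, where $A$ is the initial activation matrix. We also find the growth exponent of every neuron.
- Almost all neurons survive when $\log n\ll m\ll\sqrt n$. For $\sqrt n\ll m\le e^{o(n)}$, the number of survivors and the rank are both $(2+o(1))\sqrt{n\log(m^2/n)}$. Up to a vanishing fraction, the survivors are the neurons initially active on the most samples of their own class.
- At width $e^{cn}$ with $0<c<\log2$, the rank is $\Theta(n)$ and the stable rank has an explicit limit in $(1,2)$. Widening the network therefore raises the rank while lowering the stable rank.
- The square-root law persists under sufficiently small perturbations of the data with non-positive pairwise correlations.

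## 2 Related Work

**Implicit bias and low rank.** Lyu and Li (2020) and Ji and Telgarsky (2020) showed that, once the loss is small, gradient flow on homogeneous networks converges in direction to a KKT point of margin maximization. For discrete non-smooth dynamics, Schechtman and Schreuder (2025) proved that limit directions are critical, on the event that the normalized margin stays positive. Chizat and Bach (2020) obtained global optimality at infinite width under convergence assumptions. Rank one per class is known for leaky ReLU networks on nearly-orthogonal data (Frei et al., 2023; Kou et al., 2023) and for ReLU networks on orthogonally separable data (Phuong and Lampert, 2021). Timor et al. (2023) gave small ReLU examples in which rank is not minimized.

**ReLU networks on orthogonal data.** For the square loss, Boursier et al. (2022) showed that gradient flow from small initialization finds the minimum-norm interpolator at exponential width. Dana et al. (2025) showed that logarithmic width suffices to interpolate. Boursier et al. (2026) showed that exponential width is necessary for minimum norm. Town et al. (2026) described the intermediate widths at vanishing initialization, where neurons are recruited greedily, and bounded the norm of the result.

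**Convex programs and sparsity.** Fixing activation patterns turns norm minimization into a group lasso (Pilanci and Ergen, 2020). Our program is the variational form of the latent group lasso norm (Obozinski et al., 2011) of the all-ones vector, with random groups. We analyze it with three ideas from sparse estimation: cone conditions (Bickel et al., 2009), weighted sparsity (Rauhut and Ward, 2016), and Maurey-type random sparsification (Oliveira, 2016).

## 3 Preliminaries

**Notation.** We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$, applied entrywise to vectors. The probability simplex in $\mathbb R^m$ is $\Delta_m$, and $a\ll b$ means $a/b\to0$. The stable rank of $W$ is $\|W\|_F^2/\|W\|_2^2$.

**Two-layer network.** The training set $\{(x_i,y_i)\}_{i=1}^{2n}\subset\mathbb R^d\times\{\pm1\}$ has $n$ samples of each label. The inputs are orthonormal, except in Theorem 4.5. With $\sigma(z)=z^+$, the network is
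$$f(x)=\sum_{j=\pm1}j\sum_{r=1}^m a_{j,r}\,\sigma(\langle w_{j,r},x\rangle).$$
We write $W_j$ for the matrix with rows $w_{j,r}$.

**Gradient descent.** Let $\ell(z)=\log(1+e^{-z})$. We run gradient descent on $L=\frac1{2n}\sum_i\ell(y_if(x_i))$ in all the $a_{j,r}$ and $w_{j,r}$, with any step size $\eta>0$ and with $\sigma'(0)=1$. Initially $a_{j,r}=a_0>0$, and the entries of $W_{\pm1}$ are i.i.d. $\mathcal N(0,\sigma_0^2)$, where
$$0<\sigma_0\le a_0\big/\big(8\max\{\sqrt n,\eta\}\sqrt{\log(mn)}\big).$$

**The activation program.** Fix a class $j$, number its samples $1,\dots,n$, and drop the index $j$ from its neurons. Define
$$S_r=\{i\in[n]:\langle w_r^{(0)},x_i\rangle>0\},\qquad s_r=|S_r|,\qquad A_{ir}=\mathbb 1(i\in S_r).$$
The entries of $A\in\{0,1\}^{n\times m}$ are i.i.d. Bernoulli$(1/2)$. Let $\mathcal E$ be the event that, for both classes, $A$ has no zero row and every initial preactivation is nonzero with absolute value at most
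$$\beta:=a_0/(4\max\{\sqrt n,\eta\}).$$
A union bound gives $\mathbb P(\mathcal E)\ge1-8/(mn)-2n2^{-m}$. On $\mathcal E$, consider
$$J_*=\min_{\alpha\in\Delta_m}J(\alpha),\qquad J(\alpha)=\sum_{i=1}^n\frac1{(A\alpha)_i}.\tag{3.1}$$
By strict convexity, all minimizers have the same image $p=A\alpha$. Put
$$\lambda_i=\frac1{p_i\sqrt{J_*}},\qquad \nu_r=\Big(\sum_{i\in S_r}\lambda_i^2\Big)^{1/2},\qquad \mathcal T=\{r:\nu_r=1\}.$$
At a minimizer, $\partial_rJ=-J_*\nu_r^2$ and $\sum_r\alpha_r\nu_r^2=1$. The first-order conditions therefore give $\nu_r\le1$ for all $r$, and $\operatorname{supp}\alpha\subseteq\mathcal T$. Let $k_*$ be the minimum, over all minimizers $\alpha$, of the rank of the columns of $A$ indexed by $\operatorname{supp}\alpha$.

## 4 Main Results

Our first result identifies the limit for fixed $n$ and $m$.

**Theorem 4.1 (Limit direction).** *On $\mathcal E$, the following hold for each class as $t\to\infty$.*

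- *There is a minimizer $\alpha$ of (3.1) such that, for every $r$,*
$$\frac{a_r^{(t)}}{\sqrt{\log t}}\to J_*^{1/4}\sqrt{\alpha_r},\qquad \frac{w_r^{(t)}}{\sqrt{\log t}}\to J_*^{-1/4}\sqrt{\alpha_r}\sum_{i\in S_r}\frac{x_i}{p_i}.$$
- *Every margin $y_if(x_i)$ equals $(1+o(1))\log t$, so the loss is $t^{-1+o(1)}$.*
- *Every neuron satisfies $\|w_r^{(t)}\|_2=(\log t)^{\nu_r/2+o(1)}$.*

**Remark 4.2.** Write $\bar W=\lim_tW_j^{(t)}/\|W_j^{(t)}\|_F$, and say that neuron $r$ *survives* if its row of $\bar W$ is nonzero. Then
$$k_*\le\operatorname{rank}\bar W\le\#\{\text{survivors}\}\le|\mathcal T|.\tag{4.1}$$
The outer quantities depend only on the signs of the initial preactivations, and not on $\eta$, $a_0$ or $\sigma_0$.

**Theorem 4.3 (Rank).** *Let $n\to\infty$, and let $G\sim\mathcal N(0,1)$.*

1. *Suppose $m\gg\log n$, $\log m\ll n$ and $m/\sqrt n\to c\in[0,\infty]$. Define*
$$\kappa=\begin{cases}m,&c=0,\\ m\,\mathbb P(G>\zeta),\ \text{ where }\mathbb E(G-\zeta)^+=2/c,&0<c<\infty,\\ 2\sqrt{n\log(m^2/n)},&c=\infty.\end{cases}$$
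*With probability tending to one, all four quantities in (4.1) equal $(1+o(1))\kappa$. All but $o(\kappa)$ survivors are among the $\lfloor\kappa\rfloor$ neurons with the largest $s_r$. The stable rank of $\bar W$ is $2+o(1)$.*
2. *Suppose $(\log m)/n\to c\in(0,\log2)$, and let $q\in(1/2,1)$ solve $q\log(2q)+(1-q)\log(2-2q)=c$. With probability tending to one, $k_*$ and $\operatorname{rank}\bar W$ are $\Theta(n)$, with constants depending on $c$, and the stable rank is $1/q+o(1)$.*
3. *If $m\gg2^n$, then $\operatorname{rank}\bar W=1$ with probability tending to one.*

**Remark 4.4.** Take $m=n$. With a frozen output layer, the limit found by Kou et al. (2023, Appendix F) has the rank of $A$, which is $n$ with probability tending to one (Komlós, 1967). Training the output layer lowers the rank to $(2+o(1))\sqrt{n\log n}$. The stable rank is $2+o(1)$ in both cases, so it does not detect the change. The pruning is slow, because the share of neuron $r$ in $\|W_j^{(t)}\|_F^2$ is $(\log t)^{\nu_r-1+o(1)}$.

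**Theorem 4.5 (Nearly-orthogonal data).** *Fix an initialization in $\mathcal E$. There is $\varepsilon>0$ with the following property. Let $x_1',\dots,x_{2n}'$ satisfy $\|x_i'-x_i\|_2\le\varepsilon$ and $\langle x_i',x_k'\rangle\le0$ for all $i\ne k$. Run gradient descent on $\{(x_i',y_i)\}$ from the same initialization. Then every limit point of $W_j^{(t)}/\|W_j^{(t)}\|_F$ has rank at least $k_*$, and its rows outside $\mathcal T$ are zero.*

**Remark 4.6.** The rank asymptotics in Theorem 4.3(1) therefore hold for these data too. We do not quantify $\varepsilon$. Some sign condition is to be expected: arbitrarily small positive correlations within each class can make the data orthogonally separable, and gradient flow from small initialization then reaches rank one per class (Phuong and Lampert, 2021).

**Comparison with previous work.** Kou et al. (2023) freeze the output layer, restrict the step size and measure stable rank. We train both layers at any step size and compute the rank itself, although their constant bound on the stable rank covers a wider class of data. General KKT theorems do not determine the rank here, because they do not say which neurons vanish. Boursier et al. (2022) and Town et al. (2026) train both layers on orthogonal data, but with the square loss, gradient flow and vanishing initialization. There the neurons are selected greedily before interpolation. With the logistic loss they keep competing after the data are fitted, and the outcome is the optimum of (3.1). Part 3 of Theorem 4.3 is the classification counterpart of Boursier et al. (2022). To our knowledge, parts 1 and 2 have no earlier counterpart.

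## 5 Overview of Proof Techniques

This section states the key lemmas. Complete proofs are in the appendices.

### 5.1 A Relative Entropy Potential

Let $u_{r,i}=\langle w_r,x_i\rangle$. On orthonormal data, $u_{r,i}^{(t)}-u_{r,i}^{(0)}$ is the coefficient of $x_i$ in the data-correlated decomposition of Kou et al. (2023). The coordinates that can grow are
$$\theta_r=\big(a_r,(u_{r,i})_{i\in S_r}\big),\qquad\theta=(\theta_r)_{r\in[m]},$$
and they stay positive. Define
$$F_i(\theta)=\sum_{r:\,i\in S_r}a_ru_{r,i},\qquad \gamma(\theta)=\frac{\min_iF_i(\theta)}{\|\theta\|_2^2},\qquad M_r(g)=\begin{pmatrix}0&g_{S_r}^\top\\ g_{S_r}&0\end{pmatrix}.$$
Let $M(g)$ be block diagonal with blocks $M_r(g)$. Up to a summable correction, a gradient step is $\theta\mapsto(I+M(g))\theta$, where $g\in\mathbb R^n_{\ge0}$ collects the loss derivatives.

**Lemma 5.1.** *For nonzero $\theta\ge0$ we have $\gamma(\theta)\le\gamma_*:=1/(2\sqrt{J_*})$. The set $\Theta_*$ of unit vectors attaining equality consists of the points $a_r=\sqrt{\alpha_r/2}$, $u_{r,i}=\lambda_ia_r$, where $\alpha$ minimizes (3.1). On $\Theta_*$, every $F_i$ equals $\gamma_*$.*

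For $\theta^\circ\in\Theta_*$ and $\theta>0$, we compare squared coordinates in relative entropy:
$$D(\theta^\circ,\theta)=\sum_k(\theta_k^\circ)^2\log\frac{(\theta^\circ_k)^2}{\theta_k^2/\|\theta\|_2^2}\ge0.$$
Logarithmic potentials of neuron norms appear in Chizat and Bach (2020) and Telgarsky (2023), for neurons that rotate little or not at all. Positivity lets us use one logarithm per coordinate, which controls rotation as well.

**Lemma 5.2.** *There is $C$, depending only on $A$, such that for all $\theta^\circ\in\Theta_*$, $\theta>0$ and $g\ge0$,*
$$D\big(\theta^\circ,(I+M(g))\theta\big)\le D(\theta^\circ,\theta)-4\sum_ig_i\Big(\gamma_*-\frac{F_i(\theta)}{\|\theta\|_2^2}\Big)+C\|g\|_1^2.$$

The error term is summable along the trajectory for every step size, which yields directional convergence.

### 5.2 Analysis of Individual Neurons

Near $\Theta_*$, the vectors $g$ average to $\lambda$ when time is measured by $\tau_t=\log\|\theta^{(t)}\|_2$. This gives the growth exponents and the extension to nearly-orthogonal data.

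**Lemma 5.3.** *For every $\chi>0$, the following holds for all sufficiently small $\delta>0$, depending only on $A$ and $\chi$. Suppose that for $t\le s<t'$,*
$$\theta^{(s+1)}=(I+M(g^{(s)})+P^{(s)})\theta^{(s)},$$
*where $g^{(s)}\ge0$, $\|g^{(s)}\|_1\le\delta$, and $P^{(s)}$ is block diagonal with $\|P^{(s)}\|_2\le\delta\|g^{(s)}\|_1$. Suppose also that $\theta^{(s)}/\|\theta^{(s)}\|_2$ is within $\delta$ of $\Theta_*$ for $t\le s\le t'$. Then $\gamma_*\|g^{(s)}\|_1\le\tau_{s+1}-\tau_s\le1$. Moreover, if $\tau_{t'}-\tau_t\le2$, then for every $r$,*
$$\big\|\theta_r^{(t')}-e^{(\tau_{t'}-\tau_t)M_r(\lambda)}\theta_r^{(t)}\big\|_2\le\chi\|\theta_r^{(t)}\|_2.$$

### 5.3 Counting the Survivors

The following calculation motivates Theorem 4.3. At subexponential width the coordinates of $A\alpha$ should be close to $1/2$, and the centered columns of $A$ are almost orthogonal. Expanding $J$ suggests
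$$J(\alpha)\approx\text{const}-4\sum_rs_r\alpha_r+2n\|\alpha\|_2^2.$$
The linear term rewards neurons that are active on many samples. The quadratic term penalizes covering the samples unevenly. On the simplex, the minimizer is $\alpha_r=(s_r-s_0)^+/n$, where $\sum_r(s_r-s_0)^+=n$. If $s_0=n/2+\zeta\sqrt n/2$ with $\zeta$ large, a neuron above the threshold exceeds it by about $\sqrt n/(2\zeta)$. Thus about $2\zeta\sqrt n$ neurons are needed, and the binomial tail gives $\zeta^2\approx\log(m^2/n)$.

To make this rigorous we must control exponentially many neurons below the threshold. We prove a restricted isometry estimate in which each neuron is charged in proportion to its distance below $s_0$. The same distance appears as a penalty in $J$, and the penalty absorbs the error.

## 6 Conclusion and Future Work

We determined the limit of gradient descent on both layers of a ReLU classifier with orthogonal inputs, and showed that its rank obeys a square-root law that the stable rank does not reveal. One remaining question is the constant in the $\Theta(n)$ rank at exponential width. Another is whether the order $\sqrt n$, up to logarithms, persists at polynomial width when the correlations have mixed signs, so that activation patterns can change late in training.

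## A Preliminary Lemmas

Appendices A, B and D are deterministic and assume $\mathcal E$. For each of the $2n$ samples, let
$$g_i^{(t)}=\frac{\eta}{2n}\big|\ell'(y_if^{(t)}(x_i))\big|\in\Big(0,\frac\eta{2n}\Big),\qquad G_i^{(t)}=\sum_{s<t}g_i^{(s)}.$$
The vector $g^{(t)}\in\mathbb R^n$ contains only the samples of class $j$. For a neuron of class $j$, the updates are
$$u_{r,i}^{(t+1)}=u_{r,i}^{(t)}+jy_i\,g_i^{(t)}a_r^{(t)}\mathbb 1(u_{r,i}^{(t)}\ge0),\qquad a_r^{(t+1)}=a_r^{(t)}+\sum_{i=1}^{2n}jy_i\,g_i^{(t)}\sigma(u_{r,i}^{(t)}).\tag{A.1}$$

**Lemma A.1.** *The following hold for each class.*

1. *We have $a_r^{(t)}\ge a_0/2$ and $\theta^{(t+1)}=(I+M(g^{(t)}))\theta^{(t)}-e^{(t)}$, where $e^{(t)}\ge0$ is supported on the $a$-coordinates and is summable in $t$.*
2. *Own-class preactivations outside $S_r$ are constant and negative. Each opposite-class preactivation $u_{r,i}^{(t)}$ is bounded, and is eventually negative if $G_i^{(t)}\to\infty$.*
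3. *We have $\sum_t\|g^{(t)}\|_1=\infty$ and $\|\theta^{(t)}\|_2\to\infty$. Both $\sum_t\|g^{(t)}\|_1^2$ and $\sum_t\|g^{(t)}\|_1/\|\theta^{(t)}\|_2^2$ are finite.*

*Proof.* Let $e_r^{(t)}=\sum_{i:y_i=-j}g_i^{(t)}\sigma(u_{r,i}^{(t)})$. Suppose $a_r^{(s)}\ge a_0/2$ for $s\le t$. An opposite-class preactivation starts at most at $\beta$. It drops by at least $g_i^{(s)}a_0/2$ whenever it is nonnegative, and it is frozen once negative. The sum of $g_i^{(s)}$ over the times $s\le t$ at which it is nonnegative is thus at most $2\beta/a_0+\eta/(2n)$. Hence
$$\sum_{s\le t}e_r^{(s)}\le n\beta\Big(\frac{2\beta}{a_0}+\frac\eta{2n}\Big)\le\frac{a_0}4,$$
and $a_r^{(t+1)}\ge a_0/2$. Induction and (A.1) give parts 1 and 2, together with
$$u_{r,i}^{(t)}\ge u_{r,i}^{(0)}+a_0G_i^{(t)}/2\qquad(i\in S_r).\tag{A.2}$$

Since $\|\theta^{(t+1)}\|_2\le(1+\|g^{(t)}\|_1)\|\theta^{(t)}\|_2$, summability of $\|g^{(t)}\|_1$ would keep $\theta^{(t)}$ bounded. The margins $y_if(x_i)\le F_i(\theta^{(t)})$ would then be bounded above, and $g_i^{(t)}$ would be bounded away from zero. This is a contradiction, so $\Gamma_t=\sum_{s<t}\|g^{(s)}\|_1\to\infty$.

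As $A$ has no zero row, (A.2) gives $\|\theta^{(t)}\|_2\ge c(1+\Gamma_t)$ for some $c>0$. The increments of $\Gamma_t$ are bounded, so an integral comparison shows that $\sum_t\|g^{(t)}\|_1/\|\theta^{(t)}\|_2^2$ is finite.

It remains to show $\sum_t(g_i^{(t)})^2<\infty$. This is clear if $G_i^{(t)}$ is bounded. Otherwise, part 2 for the other class shows that eventually $y_if(x_i)=F_i(\theta^{(t)})\ge a_0^2G_i^{(t)}/4$. Then
$$(g_i^{(t)})^2\le\eta\,e^{-a_0^2G_i^{(t)}/4}\big(G_i^{(t+1)}-G_i^{(t)}\big),$$
which is summable by the same comparison. ∎

*Proof of Lemma 5.1.* Let $\|\theta\|_2=1$ and $\gamma=\gamma(\theta)>0$. Put $b=\sum_ra_r^2$ and $\alpha_r=a_r^2/b$. Cauchy–Schwarz gives
$$\gamma^2\le F_i^2\le b\,(A\alpha)_i\sum_{r:\,i\in S_r}u_{r,i}^2.$$
Summing over $i$ yields $1\ge b+\gamma^2J(\alpha)/b\ge2\gamma\sqrt{J_*}$. Equality forces $b=1/2$, $J(\alpha)=J_*$ and $F_i=\gamma_*$. It also forces $u_{r,i}$ to be proportional to $a_r$ for each fixed $i$, with factor $\gamma_*/(bp_i)=\lambda_i$. Conversely, these points have unit norm and satisfy $F_i=\lambda_ip_i/2=\gamma_*$. ∎

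*Proof of Lemma 5.2.* Let $\theta'=(I+M(g))\theta$. We have $\theta^\top M(g)\theta=2\sum_ig_iF_i(\theta)$ and $\|M(g)\|_2\le\|g\|_1$. Therefore
$$\log\frac{\|\theta'\|_2^2}{\|\theta\|_2^2}\le\frac{4\sum_ig_iF_i(\theta)}{\|\theta\|_2^2}+\|g\|_1^2.$$
Let $B=2\max_i\max\{\lambda_i,1/\lambda_i\}$ and $\psi(z)=\min\{z,B\}$. For every $z>0$,
$$\psi(z)+\lambda_i^2\psi(1/z)\ge2\lambda_i.$$
This is the AM–GM inequality if neither term is truncated, and otherwise the truncated term alone suffices. Using monotonicity of the logarithm and $\log(1+z)\ge z-z^2/2$ for $z\ge0$, we get
$$\begin{aligned}\sum_k(\theta_k^\circ)^2\log\frac{\theta_k'}{\theta_k}&\ge\sum_r\sum_{i\in S_r}g_i(a_r^\circ)^2\Big[\psi\Big(\frac{u_{r,i}}{a_r}\Big)+\lambda_i^2\psi\Big(\frac{a_r}{u_{r,i}}\Big)\Big]-\frac{B^2}2\|g\|_1^2\\&\ge2\gamma_*\|g\|_1-\frac{B^2}2\|g\|_1^2.\end{aligned}$$
Subtracting twice this inequality from the first display proves the lemma. ∎

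*Proof of Lemma 5.3.* Here $o(1)$ refers to $\delta\to0$ and is uniform over trajectories. Let $U_i^2=\sum_{r:i\in S_r}u_{r,i}^2$. On $\Theta_*$ we have $F_i=\gamma_*$ and $U_i^2=\lambda_i\gamma_*$. Expanding one step gives
$$\tau_{s+1}-\tau_s=(2\gamma_*+o(1))\|g^{(s)}\|_1,\qquad\log\frac{U_i^{(s+1)}}{U_i^{(s)}}=\frac{g_i^{(s)}}{\lambda_i}+o(\|g^{(s)}\|_1).$$
The first identity proves the claim on increments. It also shows that $\sum_s\|g^{(s)}\|_1=O(1)$ when $\tau_{t'}-\tau_t\le2$. Moreover, $\log U_i^{(s)}-\tau_s$ is constant up to $o(1)$. So, on any subinterval over which $\tau$ increases by $\Delta$, the second identity gives
$$\sum_sg_i^{(s)}=\lambda_i\Delta+o(1).$$
Fix a small $h>0$, and cut $[t,t']$ into $O(1/h)$ subintervals with $\Delta\le h$. On each one, the product of the $r$-th update blocks is
$$I+\Delta M_r(\lambda)+O(h^2)+o(1)=e^{\Delta M_r(\lambda)}+O(h^2)+o(1).$$
The full product thus differs from $e^{(\tau_{t'}-\tau_t)M_r(\lambda)}$ by $O(h)+o(1)/h$. Choose $h$ and then $\delta$ small. ∎

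## B Directional Convergence

*Proof of Theorem 4.1.* **Step 1: convergence to a maximizer.** Let $k$ minimize $F_k(\theta^{(t)})$. Since $y_kf(x_k)\le F_k$ and $F_k\ge0$, we have $g_k\ge\frac\eta{4n}e^{-F_k}$. Any sample with $y_if(x_i)=F_i$ therefore satisfies
$$g_i(F_i-F_k)\le2g_k(F_i-F_k)e^{-(F_i-F_k)}\le\|g\|_1.\tag{B.1}$$
By Lemma A.1, this applies eventually to each $i$ with $G_i^{(t)}\to\infty$. For the other $i$, the terms $g_iF_i/\|\theta\|_2^2\le g_i$ are summable in $t$. Subtracting $e^{(t)}$ lowers the norm of $\theta$, and lowers $\log a_r$ by at most $2e_r^{(t)}/a_0$. Lemmas 5.2 and A.1 thus give a summable sequence $\epsilon_t\ge0$ such that, for every $\theta^\circ\in\Theta_*$,
$$D(\theta^\circ,\theta^{(t+1)})\le D(\theta^\circ,\theta^{(t)})-4\|g^{(t)}\|_1\big(\gamma_*-\gamma(\theta^{(t)})\big)+\epsilon_t.$$
It follows that $D(\theta^\circ,\theta^{(t)})$ converges for every $\theta^\circ\in\Theta_*$, and that $\sum_t\|g^{(t)}\|_1(\gamma_*-\gamma(\theta^{(t)}))<\infty$.

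Since $\sum_t\|g^{(t)}\|_1=\infty$, a subsequence of $\theta^{(t)}/\|\theta^{(t)}\|_2$ converges to some $\theta^\circ\in\Theta_*$. For this point, $D(\theta^\circ,\theta^{(t)})$ tends to zero along the subsequence, and hence along the whole sequence. Pinsker's inequality gives $\theta^{(t)}/\|\theta^{(t)}\|_2\to\theta^\circ$. Let $\alpha$ be the corresponding minimizer of (3.1).

**Step 2: the scale.** Given $i$, choose $r$ with $\alpha_r>0$ and $i\in S_r$. Then $u_{r,i}\to\infty$ and $u_{r,i}/a_r\to\lambda_i$. The increments of $\log u_{r,i}$ are therefore $O(g_i^{(t)})$, so $G_i^{(t)}\to\infty$.

This holds for both classes. Hence all opposite-class preactivations are eventually negative. From then on $e^{(t)}=0$ and $y_if(x_i)=F_i=(\gamma_*+o(1))N_t$, where $N_t=\|\theta^{(t)}\|_2^2$. Consequently
$$N_{t+1}-N_t=4\sum_ig_iF_i+\|M(g)\theta\|_2^2=e^{-(\gamma_*+o(1))N_t}.$$
The increments of $e^{cN_t}$ tend to zero for $0<c<\gamma_*$ and to infinity for $c>\gamma_*$. Thus $N_t=(1+o(1))\log t/\gamma_*$. The components of $w_r$ not recorded in $\theta_r$ are bounded, so Lemma 5.1 gives the first two claims.

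**Step 3: individual neurons.** If $S_r=\emptyset$, then $\nu_r=0$ and $w_r$ is eventually constant and nonzero. Otherwise $M_r(\lambda)$ has the positive eigenvector $v=(\nu_r,\lambda_{S_r})$, with eigenvalue $\nu_r=\|M_r(\lambda)\|_2$. Since $\theta_r>0$, the quantity $\langle v,\theta_r\rangle$ is comparable to $\|\theta_r\|_2$.

Split late times into intervals over which $\tau$ increases by some $\Delta\in[1,2]$. By Lemma 5.3, each interval multiplies $\langle v,\theta_r\rangle$ by $e^{\nu_r\Delta}+o(1)$. Hence
$$\log\|\theta_r^{(t)}\|_2=(\nu_r+o(1))\tau_t=(\nu_r/2+o(1))\log\log t.$$
The entries of $e^{\Delta M_r(\lambda)}$ are bounded away from zero for $\Delta\in[1,2]$. So Lemma 5.3 also shows that all entries of $\theta_r^{(t)}$ are eventually comparable. The third claim follows. ∎

## C Rank and Stable Rank of the Limit

Let $s=(s_r)_{r\in[m]}$, and let $Z$ have columns $z_r=A_r-(s_r/n)\mathbf 1$. Then
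$$Av=\frac{\langle s,v\rangle}n\mathbf 1+Zv,\qquad Zv\perp\mathbf 1,\qquad\|z_r\|_2^2=\frac{s_r(n-s_r)}n.$$
In particular, linear independence of some columns of $Z$ implies that of the same columns of $A$. Since $(1/z)''\ge2$ on $(0,1]$, any $p',p''\in(0,1]^n$ satisfy
$$\sum_i\frac1{p_i''}\ge\sum_i\frac1{p_i'}-\sum_i\frac{p_i''-p_i'}{(p_i')^2}+\|p''-p'\|_2^2.\tag{C.1}$$
Asymptotic estimates in this appendix hold with probability tending to one. They are uniform over minimizers and over test vectors $v$.

### C.1 Stable Rank and Column Sums

**Lemma C.1.** *The stable rank of $\bar W$ lies between $n/\max_rs_r$ and $J_*/n$.*

*Proof.* In the coordinates $x_1,\dots,x_n$ we have $\bar W_{ri}=\sqrt{\alpha_r/J_*}\,A_{ir}/p_i$. Multiplying on the left by the unit vector $(\sqrt{\alpha_r})_r$ gives $\|\bar W\|_2^2\ge n/J_*$, which is the upper bound.

Let $\bar s=\max_rs_r$. Since $\nu_r\le1$, Cauchy–Schwarz gives $\sum_{i\in S_r}1/p_i\le\sqrt{\bar sJ_*}$. Thus, for any $v\in\mathbb R^n$,
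$$J_*\|\bar Wv\|_2^2\le\sum_r\alpha_r\Big(\sum_{i\in S_r}\frac1{p_i}\Big)\Big(\sum_{i\in S_r}\frac{v_i^2}{p_i}\Big)\le\sqrt{\bar sJ_*}\,\|v\|_2^2.$$
So the stable rank is at least $\sqrt{J_*/\bar s}$. Jensen's inequality gives $J_*\ge n^2/\bar s$, which completes the proof. ∎

**Lemma C.2.** *There are deterministic $s_0$ and $H>0$ such that $\xi_r=(s_r-s_0)/H$ has the following properties.*

1. *In case 1 of Theorem 4.3, we have $\log n\ll\kappa\ll n$, $H=(1+o(1))n/\kappa$, and*
$$\sum_r\xi_r^+=(1+o(1))\kappa,\qquad\sum_r(\xi_r^+)^2+\sum_re^{-2\xi_r^-}=O(\kappa).$$
*For each $x\in(-1,1)$, $\#\{r:\xi_r>x\}=(\varphi(x)+o(1))\kappa$, where $\varphi$ is continuous and $\varphi(0)=1$.*
2. *In case 2, we have $s_0/n\to q$, $H=\Theta(1)$, $\#\{r:\xi_r=0\}=\Theta(n)$, and $\sum_r(\xi_r^+)^2+\sum_re^{-2\xi_r^-}=O(n)$.*

*Proof.* The variables $(2s_r-n)/\sqrt n$ are i.i.d. and asymptotically standard normal, with bounded moments of every order. In case 1 with $c=0$, take $H=n/m$ and $s_0=n/2-H$, so that $\xi_r\to1$ in every $L^k$. For $0<c<\infty$, take $H=n/\kappa$ and $s_0=n/2+\zeta\sqrt n/2$. Then
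$$\frac m\kappa\,\mathbb E\xi_r^+\to\frac c2\,\mathbb E(G-\zeta)^+=1.$$
In both situations the claims follow from Chebyshev's inequality.

For the remaining cases let $b(k)=2^{-n}\binom nk$. For integers $n/2\le k<n$, define $H(k)$ by
$$\frac1{H(k)}=\log\frac{b(k)}{b(k+1)}=\log\frac{k+1}{n-k}.$$
Both $b$ and $H$ decrease on this range. Let $s_0$ be the largest $k$ with $mb(k)H(k)^2\ge n$, and let $H=H(s_0)$. Log-concavity gives
$$b(k)\le b(s_0)e^{-(k-s_0)/H}\quad\text{for all integers }k.\tag{C.2}$$

Consider case 1 with $c=\infty$. For $k=n/2+\zeta\sqrt n/2$ with $1\ll\zeta\ll\sqrt n$, Stirling's formula gives
$$b(k)=n^{-1/2}e^{-(1+o(1))\zeta^2/2},\qquad H(k)=(1+o(1))\frac{\sqrt n}{2\zeta}.$$
So $s_0$ corresponds to $\zeta^2=(1+o(1))\log(m^2/n)$, and $n/H=(1+o(1))\kappa$. Since $1\ll H\ll s_0-n/2$, we have $H(k)/H\to1$ uniformly for $|k-s_0|=O(H)$. On that range (C.2) is thus an asymptotic equality. By maximality of $s_0$, we also have $mb(s_0)=(1+o(1))\kappa/H$.

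Let $F(z)$ be one of $z^+$, $(z^+)^2$, $e^{-2z^-}$ and $\mathbb 1(z>x)$, or the square of one of them. Riemann sums, dominated using (C.2), give
$$\frac m\kappa\,\mathbb EF(\xi_r)\to\int_{\mathbb R}F(z)e^{-z}\,dz<\infty.$$
Chebyshev's inequality proves part 1, with $\varphi(x)=e^{-x}$.

In case 2, Stirling's formula gives $s_0/n\to q$, so $H=\Theta(1)$. Maximality gives $mb(s_0)=\Theta(n)$. Part 2 follows from (C.2) and Chebyshev's inequality. ∎

### C.2 Subexponential Width

*Proof of Theorem 4.3(1).* By Hoeffding's inequality, $s_r=(1/2+o(1))n$ uniformly in $r$. Define
$$\omega_r=1+2\xi_r^-,\qquad\|v\|_*=\|v\|_2+\kappa^{-1/2}\sum_r\omega_r|v_r|.$$
Apply Lemma E.2 with $K=\sqrt\kappa$ to vectors with $\|v\|_*\le1$. By Lemma C.2 we have $\Lambda=O(\kappa)$, so $|Q(v)|=O(\sqrt{n\kappa})=o(n)$. Polarization gives
$$\langle Zv,Zv'\rangle=\frac n4\langle v,v'\rangle+o(n)\|v\|_*\|v'\|_*.\tag{C.3}$$
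Let $\bar\alpha=\xi^+/\|\xi^+\|_1$. Lemma C.2 gives $\|\bar\alpha\|_*=O(\kappa^{-1/2})$. Since $\bar\alpha$ depends only on $s$, Lemma E.1 and a union bound give $\|Z\bar\alpha\|_\infty=O(\sqrt{\log n/\kappa})=o(1)$.

**Step 1: the gradient near $\bar\alpha$.** We claim that if $\alpha\in\Delta_m$ and $\|\alpha-\bar\alpha\|_*=o(\kappa^{-1/2})$, then
$$\langle\nabla J(\alpha),v\rangle=4H\big(\langle\xi^-,v\rangle+o(\sqrt\kappa)\|v\|_*\big)\qquad\text{whenever }\textstyle\sum_rv_r=0.\tag{C.4}$$
Indeed, $\|\alpha-\bar\alpha\|_1=o(1)$, and so $\|Z\alpha\|_\infty=o(1)$. Write $\bar p=\langle s,\alpha\rangle/n=1/2+o(1)$ and $\phi_i=(A\alpha)_i^{-2}$. Then
$$\phi_i=\bar p^{-2}-(16+o(1))(Z\alpha)_i$$
uniformly in $i$. Using $Zv\perp\mathbf 1$ and (C.3), we obtain
$$-\langle\nabla J(\alpha),v\rangle=\langle Av,\phi\rangle=(4+o(1))\langle s,v\rangle-4n\langle\alpha,v\rangle+o(n\kappa^{-1/2})\|v\|_*.$$
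Now $\langle s,v\rangle=H\langle\xi,v\rangle$, and $|\langle\xi,v\rangle|=O(\sqrt\kappa)\|v\|_*$. Also $\|n\alpha-H\xi^+\|_2=o(H\sqrt\kappa)$. Substituting these, with $\xi=\xi^+-\xi^-$ and $n=(1+o(1))H\kappa$, proves (C.4).

**Step 2: every minimizer is near $\bar\alpha$.** Let $\alpha$ be a minimizer and $v=\alpha-\bar\alpha$. Apply (C.1) at $A\bar\alpha$ and (C.4) at $\bar\alpha$. Since $J(\alpha)\le J(\bar\alpha)$ and $\langle\xi^-,\bar\alpha\rangle=0$,
$$4H\langle\xi^-,\alpha\rangle+\|Zv\|_2^2\le o(H\sqrt\kappa)\|v\|_*.\tag{C.5}$$
The entries of $v$ sum to zero and are nonnegative outside $\operatorname{supp}\bar\alpha$, which has $O(\kappa)$ elements. Hence $\|v\|_1=O(\sqrt\kappa)\|v\|_2$. By (C.5),
$$\|v\|_*=\|v\|_2+\kappa^{-1/2}\big(\|v\|_1+2\langle\xi^-,\alpha\rangle\big)\le O(\|v\|_2)+o(\|v\|_*).$$
Thus $\|v\|_*=O(\|v\|_2)$, and (C.3) gives $\|Zv\|_2^2=\Omega(n)\|v\|_*^2$. Using (C.5) again,
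$$\|\alpha-\bar\alpha\|_*=o(\kappa^{-1/2}),\qquad\langle\xi^-,\alpha\rangle=o(1).\tag{C.6}$$

**Step 3: a lower bound on $k_*$.** Fix $x\in(0,1)$. Each $r$ with $\xi_r>x$ and $\alpha_r=0$ contributes at least $(x/2\kappa)^2$ to $\|\alpha-\bar\alpha\|_2^2$. By (C.6) there are $o(\kappa)$ such indices. Vectors supported on $\operatorname{supp}\bar\alpha$ satisfy $\|v\|_*=O(\|v\|_2)$, so the corresponding columns of $Z$ are independent by (C.3). Therefore $k_*\ge(\varphi(x)-o(1))\kappa$.

**Step 4: an upper bound on $|\mathcal T|$.** Let $U=\{r\in\mathcal T:\xi_r\le-x\}$, and suppose $|U|\ge x\kappa$. Let $\mu\ge x$ be the average of $\xi^-$ over $U$, and let $v=\mathbf 1_U/|U|-\alpha$. Then $\|v\|_*=O(\kappa^{-1/2})(1+\mu)$.

The vector $v$ sums to zero and is supported on $\mathcal T$, where $\partial_rJ(\alpha)$ is constant. So $\langle\nabla J(\alpha),v\rangle=0$. By (C.4) and (C.6), this says $\mu=o(1+\mu)$, a contradiction. Hence $|\mathcal T|\le(\varphi(-x)+x+o(1))\kappa$.

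Letting $x\downarrow0$ in Steps 3 and 4 proves the claim on (4.1). Step 3 also shows that the survivors include all but $o(\kappa)$ of the $(\varphi(x)+o(1))\kappa$ neurons with the largest $s_r$, which identifies them. Finally, $J_*\le J(\bar\alpha)=(2+o(1))n$, and Lemma C.1 gives the stable rank. ∎

### C.3 Exponential Width

*Proof of Theorem 4.3(2).* Constants here may depend on $c$. By the Chernoff bound, every $s_r/n$ lies in $[1-q-o(1),q+o(1)]$. Hence $\|z_r\|_2^2\ge c_0n$ for some $c_0>0$.

Let $\bar\alpha$ be uniform on $U_0=\{r:\xi_r=0\}$. Lemma E.1 gives $\|Z\bar\alpha\|_\infty=o(1)$. Lemma E.2, applied to $\bar\alpha/\|\bar\alpha\|_2$ with $\omega_r=1+2\xi_r^-$ and $K=\sqrt{|U_0|}$, gives $\|Z\bar\alpha\|_2^2=O(1)$. A Taylor expansion then yields
$$J_*\le J(\bar\alpha)=n^2/s_0+O(1).$$
With Lemma C.1, this proves the claim on the stable rank.

Let $\alpha$ be a minimizer, and put $\rho=\sqrt n\|\alpha\|_2$. Applying (C.1) at the constant vector $\langle s,\alpha\rangle\mathbf 1/n$ gives
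$$J_*\ge\frac{n^2}{\langle s,\alpha\rangle}+\|Z\alpha\|_2^2\ge\frac{n^2}{s_0}-\frac{n^2H}{s_0^2}\langle\xi,\alpha\rangle+\|Z\alpha\|_2^2.$$
Since $\langle\xi^+,\alpha\rangle=O(\rho)$, we conclude that
$$\|Z\alpha\|_2^2+\langle\xi^-,\alpha\rangle=O(1+\rho).\tag{C.7}$$

Choose $\delta>0$ so that the bound in Lemma E.2 is at most $c_0n/2$ whenever $\Lambda\le2\delta n$ and $\|v\|_1\le K$. Apply that lemma with $\omega_r=B+2\xi_r^-$, where the constant $B$ is large enough that $\Lambda_0\le\delta n$.

Suppose $\rho\ge1$, and let $v=\alpha/\|\alpha\|_2$. Then $\|v\|_1=\sqrt n/\rho$, and (C.7) gives $\sum_r\omega_rv_r\le C_1\sqrt n$. If also $\rho\ge C_1/\delta$, the choice $K=\delta\sqrt n/C_1$ gives $\|Z\alpha\|_2^2\ge c_0\rho^2/2$. Comparing with (C.7), we find $\rho=O(1)$ in every case. In particular $\langle\xi^-,\alpha\rangle\le C_2$ for a constant $C_2$.

At least half the mass of $\alpha$ thus lies on $\{r:\xi_r^-\le2C_2\}$. By Cauchy–Schwarz, this set contains at least $n/(4\rho^2)$ indices with $\alpha_r>0$. Choose a subset $U$ of them with $|U|=\Omega(n)$ and $|U|\le\delta n/(B+4C_2)$. Lemma E.2 with $K=\sqrt{|U|}$ gives $\|Zv\|_2^2\ge c_0n/2$ for all unit $v$ supported on $U$. Hence $k_*=\Omega(n)$. The rank is at most $n$, which completes the proof. ∎

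*Proof of Theorem 4.3(3).* With probability $1-(1-2^{-n})^m\to1$, some column of $A$ equals $\mathbf 1$. Then $J_*=n$ and $p=\mathbf 1$, so every minimizer is supported on such columns. ∎

## D Extension to Nearly-orthogonal Data

*Proof of Theorem 4.5.* Define $\theta$ from the preactivations $\langle w_r,x_i'\rangle$, and put $V(\theta)=\inf_{\theta^\circ\in\Theta_*}D(\theta^\circ,\theta)$. If $V(\theta)\to0$, then $\theta/\|\theta\|_2$ approaches $\Theta_*$, by Pinsker's inequality. If $\gamma(\theta)\to\gamma_*$, then $V(\theta)\to0$, by compactness and Lemma 5.1. We choose constants in the following order, small enough for both classes.

- Choose $\chi>0$ with $e^{\nu_r-1}+\chi<1$ for all $r\notin\mathcal T$. Take it also smaller than half of every entry of every $e^{\Delta M_r(\lambda)}$ with $\Delta\in[1,2]$. Over such an interval, Lemma 5.3 turns $\theta_r^{(t)}>0$ into a vector whose entries are all at least $c_A\|\theta_r^{(t')}\|_2$, where $c_A>0$ depends only on $A$.
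- Choose a small $\delta$ as in Lemma 5.3.
- Choose $\delta_1$ so that $V\le\delta_1$ implies distance at most $\delta$ from $\Theta_*$ and $\gamma\ge\gamma_*/2$.
- Choose $c_1>0$ so that $V\ge\delta_1/2$ implies $\gamma\le\gamma_*-c_1$.
- Choose a large $N$. The radius $\varepsilon$ is chosen last.

**Step 1: a finite horizon.** By Appendix B, there is a time $T$ from which the orthonormal run has $V\le\delta_1/2$, $\|\theta\|_2\ge2N$, and only negative opposite-class preactivations. Let $T_1=T+n$, and take $T_2$ with $\tau_{T_2}>\tau_{T_1}+1$ in that run.

Up to time $T_2$, the perturbed run satisfies (A.1) with errors $O(\varepsilon)$. Consider the output weights, the own-class preactivations, and the positive parts of the opposite-class preactivations. In these variables the update (A.1) is continuous near the orthonormal trajectory. Indeed, own-class preactivations are nonzero there, and an opposite-class positive part is updated by $\sigma(u)\mapsto\sigma(\sigma(u)-g_ia_r)$. So on $[0,T_2]$ these variables converge to those of the orthonormal run as $\varepsilon\to0$.

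In particular, opposite-class preactivations are at most $o(1)$ on $[T,T_2]$. If one is nonnegative at a time in $[T,T_1]$, it drops by an amount bounded away from zero and stays negative until $T_2$. Each neuron has $n$ such preactivations, so they are all negative at one of the $n+1$ times in $[T,T_1]$.

From that time on, $w_r$ moves by nonnegative combinations of $\{x_k':k\in S_r\}$. By the sign assumption, its preactivations outside $S_r$ never increase again. So for $t\ge T_1$, as long as $\theta^{(t)}>0$, we have $y_if(x_i')=F_i(\theta^{(t)})$ and
$$\theta^{(t+1)}=(I+M(g^{(t)})+P^{(t)})\theta^{(t)},\qquad\|P^{(t)}\|_2=O(\varepsilon\|g^{(t)}\|_1),$$
with $P^{(t)}$ block diagonal.

**Step 2: an invariant region.** For some $c_0\in(0,c_A]$ independent of $\varepsilon$, Step 1 gives the following on $[T_1,T_2]$:
$$V(\theta^{(t)})\le\delta_1,\qquad\|\theta^{(t)}\|_2\ge N,\qquad\text{every entry of }\theta_r^{(t)}\text{ is at least }c_0\|\theta_r^{(t)}\|_2.\tag{D.1}$$
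Suppose (D.1) holds from $T_1$ up to some $t\ge T_2$. Then $\|g^{(t)}\|_1\le\eta e^{-\gamma_*N^2/2}$. The term $P^{(t)}$ changes each coordinate by a factor $1+O(\varepsilon\|g^{(t)}\|_1/c_0)$, so $\theta^{(t+1)}>0$. Lemma 5.2 and (B.1) give
$$V(\theta^{(t+1)})-V(\theta^{(t)})\le\|g^{(t)}\|_1\Big[-4\big(\gamma_*-\gamma(\theta^{(t)})\big)+O\big(\|g^{(t)}\|_1+N^{-2}+\varepsilon/c_0\big)\Big],$$
with an implied constant depending only on $A$.

For large $N$ and small $\varepsilon$, the right side is negative when $V(\theta^{(t)})\ge\delta_1/2$, and it is always at most $\delta_1/2$. Thus $V(\theta^{(t+1)})\le\delta_1$. Lemma 5.3 now applies on $[T_1,t+1]$, and shows that the norm increases. Applying it on an interval ending at $t+1$, over which $\tau$ grows by an amount in $[1,2]$, gives the third condition. By induction, (D.1) holds for all $t\ge T_1$.

**Step 3: the rank.** We have $\tau_t\to\infty$, since otherwise $\|g^{(t)}\|_1$ would be bounded away from zero and so would the increments of $\tau_t$. Let $r\notin\mathcal T$. By Lemma 5.3, each interval with $\Delta\in[1,2]$ multiplies $\|\theta_r\|_2/\|\theta\|_2$ by at most $e^{\nu_r-1}+\chi<1$. So this ratio tends to zero.

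Since $w_r^{(t)}-w_r^{(T_1)}$ lies in the span of $\{x_i':i\in S_r\}$, every neuron satisfies
$$w_r^{(t)}=\sum_{i\in S_r}u_{r,i}^{(t)}x_i+O(\varepsilon\|\theta_r^{(t)}\|_2)+O(1).$$
Hence every limit point of $W_j^{(t)}/\|W_j^{(t)}\|_F$ vanishes outside $\mathcal T$. It also lies within $O(\delta+\varepsilon)$ of the compact set of normalized weight matrices associated with $\Theta_*$. On that set the $k_*$-th singular value is bounded away from zero. For small $\delta$ and $\varepsilon$, the rank is therefore at least $k_*$. ∎

## E Auxiliary Lemmas

In this appendix we condition on $s$. The sets $S_r$ are then independent and uniform among sets of their sizes, and the $z_r$ are independent with mean zero.

**Lemma E.1.** *For fixed $v\in\mathbb R^m$ and $h\in\mathbb R^n$, $\ \mathbb Ee^{\langle h,Zv\rangle}\le e^{\|h\|_2^2\|v\|_2^2/4}$.*

*Proof.* The indicators of a uniform subset of fixed size are negatively associated (Joag-Dev and Proschan, 1983). So for nonnegative functions of separate coordinates, all increasing or all decreasing, the expected product is at most the product of expectations. With Hoeffding's lemma, this gives $\mathbb Ee^{\langle h,z_r\rangle}\le e^{\|h\|_2^2/8}$ when $h\ge0$ or $h\le0$. For general $h=h^+-h^-$, Cauchy–Schwarz gives the bound $e^{\|h\|_2^2/4}$. Independence over $r$ completes the proof. ∎

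**Lemma E.2.** *Let $\omega_r\ge1$ be functions of $s$, and define*
$$Q(v)=\|Zv\|_2^2-\sum_r\|z_r\|_2^2v_r^2,\qquad\Lambda_0=\log n+\sum_re^{-\omega_r}.$$
*With probability at least $1-2/n$, the following holds for all $\|v\|_2\le1$ and all $K\ge1$:*
$$|Q(v)|\le C\big(\sqrt{n\Lambda}+\Lambda\big)\Big(1+\frac{\|v\|_1}K\Big),\qquad\text{where }\Lambda=\Lambda_0+K\sum_r\omega_r|v_r|.$$
*Here $C$ is an absolute constant.*

*Proof.* Fix a unit vector $v$, and let $Z'$ be an independent copy of $Z$. Since $Q(v)=\sum_{r\ne r'}v_rv_{r'}\langle z_r,z_{r'}\rangle$, decoupling (Vershynin, 2018, Section 6.1) gives $\mathbb E\Phi(Q(v))\le\mathbb E\Phi(4\langle Zv,Z'v\rangle)$ for convex $\Phi$. Let $h\sim\mathcal N(0,I_n)$. Using Lemma E.1 twice, we get for $|\mu|\le1/4$
$$\mathbb Ee^{\mu Q(v)}\le\mathbb Ee^{4\mu^2\|Zv\|_2^2}=\mathbb Ee^{\sqrt8\mu\langle h,Zv\rangle}\le\mathbb Ee^{2\mu^2\|h\|_2^2}\le e^{4\mu^2n}.$$
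Therefore $\mathbb P\big(|Q(v)|>C(\sqrt{nx}+x)\big)\le2e^{-x}$ for all $x>0$.

For $U\subseteq[m]$, write $\omega(U)=\sum_{r\in U}\omega_r$. Apply the tail bound with $x=\Lambda_0+4\omega(U)$ on a $1/4$-net of the unit sphere of $\mathbb R^U$ with at most $9^{|U|}$ points. The total failure probability is at most
$$2e^{-\Lambda_0}\sum_Ue^{-\omega(U)}=2e^{-\Lambda_0}\prod_r(1+e^{-\omega_r})\le\frac2n.$$
The supremum of $|Q|$ on each sphere is at most twice its maximum on the net. So, outside this event, every $v'\in\mathbb R^m$ and $\epsilon\in(0,1]$ satisfy
$$|Q(v')|\le C\Big(\epsilon n+\frac{\Lambda_0+\omega(\operatorname{supp}v')}\epsilon\Big)\|v'\|_2^2.\tag{E.1}$$

Now fix such a $Z$, and let $\|v\|_2\le1$. For each $r$ with $v_r\ne0$, independently set $v_r'=v_r/\pi_r$ with probability $\pi_r=\min\{1,K|v_r|\}$. Set all other entries of $v'$ to zero. Since $Q$ has no diagonal terms, $\mathbb EQ(v')=Q(v)$.

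Given $v_r'\ne0$, the expectation of $\Lambda_0+\omega(\operatorname{supp}v')$ is at most $\Lambda+\omega_r$. Also $v_r^2/\pi_r\le v_r^2+|v_r|/K\le2|v_r|$. Taking expectations in (E.1) gives
$$|Q(v)|\le C\Big(\epsilon n+\frac\Lambda\epsilon\Big)\Big(1+\frac{\|v\|_1}K\Big)+\frac{2C}\epsilon\sum_r\omega_r|v_r|.$$
The last sum is at most $\Lambda$. Choosing $\epsilon=\min\{1,\sqrt{\Lambda/n}\}$ completes the proof. ∎
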